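# The Robustness–Efficiency Frontier of Hybrid Learning for Dynamic Treatment Regimens

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic treatment regimen can be learned from a $K$-stage randomized trial by regression (Q-learning) or by weighting (O-learning). Regression uses every subject but needs correct models. Weighting needs no outcome model, but its sample size is exponential in $K$. We determine what any hybrid of the two can achieve when the regression models are misspecified by unknown amounts at unknown stages. We assume that the rule class contains an optimal regimen and that a coverage condition holds. Up to a factor polynomial in $K$ and $\log n$, a collection of regret guarantees, one for each pattern of misspecification, is simultaneously attainable if and only if every *pair* of patterns satisfies one explicit inequality. One family of hybrid estimators attains every such collection. With equal randomization and up to polynomial factors, $L$ wrong models cost $2^L$ subjects if their locations are known and $\min(4^L,2^K)$ if they are not. If each model is wrong independently with probability $\theta$, polynomially many subjects suffice when $\theta<1/2$. When $\theta\ge1/2$, every method needs $2^K$.

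## 1 Introduction

Chronic conditions are managed through repeated decisions, each informed by the patient's response so far. A dynamic treatment regimen (DTR) prescribes these decisions, and a sequential multiple assignment randomized trial (SMART) provides data from which to learn one. Mobile technology has made trials with many decision points feasible, so it matters how the required sample size grows with the number of stages $K$.

Q-learning fits a regression model at each stage (Murphy, 2005). It uses all subjects, but one wrong model can make it inconsistent. O-learning maximizes an inverse probability weighted estimate of the value (Zhao et al., 2012, 2015). It needs no outcome model, but under equal randomization only a fraction $2^{-K}$ of the subjects follow a given regimen.

Liu et al. (2016) proposed augmented multistage outcome-weighted learning (AMOL) to recover the lost subjects without giving up robustness. AMOL imputes their outcomes from Q-learning and corrects the imputation by weighting. Related doubly robust methods are due to Zhang et al. (2013) and Sakaguchi (2024), and sequential double robustness allows different models to fail at different stages (Luedtke et al., 2017). These methods protect consistency, but they still weight over the whole remaining trial. Indeed, the nonparametric efficiency bound for the value of a regimen is in general exponential in $K$ (Kallus & Uehara, 2020).

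Reinforcement learning theory covers the two extremes. With a correct model for the optimal Q-function throughout, and under a coverage condition, Xie and Jiang (2021) obtained a sample size polynomial in the horizon. With only a class of rules, exponential lower bounds hold in several settings (Jia et al., 2024; Krishnamurthy et al., 2025). The case that motivates a hybrid lies in between: some models are right, some are wrong, and the analyst does not know which. We know of no earlier characterization of this case.

This paper gives one, in three steps. First, we construct hybrid estimators that attain any collection of regret guarantees satisfying a pairwise inequality. They allow arbitrary VC-type models and always retain the best-in-class rate of weighting. Second, we prove that the inequality is necessary for every estimator. Up to a polynomial factor, each possible method is therefore matched by one of these hybrids under all patterns of misspecification at once. Third, we derive the consequences: not knowing which models are wrong squares the cost of their being wrong, and the benefit of modeling disappears when half of them are wrong.

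Several ingredients come from earlier work:

- Partially weighted returns were combined by Thomas and Brunskill (2016) and selected adaptively by Su et al. (2020), in both cases to evaluate a fixed policy. Tkachuk et al. (2024) use trajectories to skip states when linear models are correct for all policies.
- Comparing candidates on sets defined by pairs of them goes back to Yatracos (1985) and underlies the tournament of Xie and Jiang (2021).
- Our selection rule follows the principle of Lepski (1990). The pairwise inequality is analogous to the between-class modulus of Cai and Low (2005).
- Hiding a state behind random labels is a known device for lower bounds (Foster et al., 2022; Jia et al., 2024).
- A majority condition also appears for invalid instruments (Kang et al., 2016), where it governs identification. Here the optimal regimen is always identified, and the majority governs the sample size.

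Section 2 describes the estimators and Section 3 states the main theorems. Section 4 applies them to particular patterns of misspecification, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methodologies

### 2.1 Dynamic Treatment Regimens and Augmented O-Learning

At stage $k=1,\dots,K$ we observe covariates $X_k$, a treatment $A_k\in\{-1,1\}$ and a reward $R_k\in[-1,1]$. The history is $H_k=(X_1,A_1,R_1,\dots,X_k)\in\mathcal H_k$, and $H_{K+1}$ is the full record. The randomization probabilities $\pi_k(a,h)$ are known and at least $c_0$. Put $\kappa=1/c_0\ge2$, so that $\kappa=2$ for equal randomization. The data are $n$ independent records from a law $P$, with empirical mean $\mathbb P_n$. We assume $K\ge2$ and the usual measurability of suprema and selections.

A regimen $D=(D_1,\dots,D_K)$ assigns $A_k=D_k(H_k)$. Write $E_D$ for expectation under $D$, and $\mathcal V(D)=E_D\sum_kR_k$ for its value. Starting from $V^*_{K+1}=0$, define

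$$Q_k^*(h,a)=E[R_k+V^*_{k+1}(H_{k+1})\mid H_k=h,A_k=a],\qquad V_k^*(h)=\max_aQ_k^*(h,a).$$

The loss at stage $k$ is $\Delta_k(D_k)=V_k^*(H_k)-Q_k^*(H_k,D_k(H_k))\ge0$. By telescoping, the regret is

$$\operatorname{Reg}(D)=E V_1^*(H_1)-\mathcal V(D)=\sum_{k=1}^KE_D\,\Delta_k(D_k)\le2K.\tag{1}$$

The analyst searches a class $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_K$ of regimens.

Augmentation alone does not remove the exponential cost. Take equal randomization and $R_k=(A_k-1)/2$ for $k<K$. Let $R_K$ be a fair sign if $A_K=1$, and $-1$ otherwise. Even with the true regression functions and the true later rules, both versions of AMOL use the first-stage pseudo-outcome $2^{K-1}R_KI(A_2=\dots=A_K=1)$. Its variance is $2^{K-1}$.

### 2.2 General Framework for Combining Regression and Weighting

For each $k\ge2$, let $\mathcal Q_k$ be a working model for $Q_k^*$. A *profile* is a vector $\zeta=(\zeta_2,\dots,\zeta_K)\in[0,\infty]^{K-1}$, always extended by $\zeta_{K+1}=0$. We say that $P$ *has profile* $\zeta$ if, for each $k\ge 2$, some $q_k\in\mathcal Q_k$ satisfies

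$$\|q_k-Q_k^*\|_{L_\infty(P)}\le\zeta_k .$$

Thus $\zeta_k=0$ says that the model is correct, and $\zeta_k=\infty$ assumes nothing about it. For $F\subseteq\{2,\dots,K\}$, let $\zeta^F$ equal $\infty$ on $F$ and $0$ elsewhere.

To assess a decision at stage $k$, one can weight through stage $j-1$ and impute the rest from the model at stage $j$. The imputation costs $\zeta_j$. The weighting costs about $s_{j-k}$, where $s_m=(\kappa^m/n)^{1/2}$. This suggests the modulus

$$\omega_n(\zeta)=\max_{1\le k\le K}\ \min_{k<j\le K+1}\{\zeta_j+s_{j-k}\}.\tag{2}$$

Let $\mathcal G_k$ consist of the functions $\max_aq(\cdot,a)$, $q\in\mathcal Q_k$, truncated to $[-K,K]$, and let $\mathcal G_{K+1}=\{0\}$. Define the subgroups

$$\mathcal W_k=\big\{\{h:g(h)-g'(h)>t\}:\ g,g'\in\mathcal G_k,\ t\in\mathbb R\big\},\qquad \mathcal W_1=\{\mathcal H_1\}.$$

Each $\mathcal W_k$ contains $\mathcal H_k$. We assume that $\mathcal D_k$, $\mathcal W_k$ and the subgraphs of $\mathcal G_k$ have VC dimension at most $d$, where $d\ge1$. For linear models and linear rules with $p$ coefficients, $d=O(p)$. Set

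$$B=c_1K\{Kd\log(2Kn)\}^{1/2},\qquad\sigma_m=Bs_m,$$

where $c_1\ge4$ is the absolute constant of Lemma A.1.

For $k<j\le K+1$, $W\in\mathcal W_k$, $D\in\mathcal D$ and $g'\in\mathcal G_j$, let $\widehat T_{kj}(W,D,g')$ be the following average, truncated to $[-2K,2K]$:

$$\mathbb P_n\Big[I(H_k\in W)\prod_{l=k}^{j-1}\frac{I\{A_l=D_l(H_l)\}}{\pi_l(A_l,H_l)}\Big\{\sum_{l=k}^{j-1}R_l+g'(H_j)\Big\}\Big].\tag{3}$$

Both estimators below use two residuals:

$$r^Q_{kj}(g,g')=\sup_{W\in\mathcal W_k}\Big|\mathbb P_n[I(H_k\in W)g(H_k)]-\sup_{D\in\mathcal D}\widehat T_{kj}(W,D,g')\Big|,$$

$$r^O_{kj}(D,g')=\sup_{D'\in\mathcal D}\widehat T_{kj}(\mathcal H_k,D',g')-\widehat T_{kj}(\mathcal H_k,D,g').$$

The first is defined for $k\ge2$ and $g\in\mathcal G_k$. It checks, subgroup by subgroup, that the regression fits at stages $k$ and $j$ agree. The second checks that $D$ nearly solves the O-learning problem that stops at stage $j$. Neither uses the models between $k$ and $j$.

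### 2.3 Simple Hybrid Learning by Majority Vote

Suppose that at most $L$ of any $2L+1$ consecutive models are wrong, and put $m=\min(2L+1,K)$. The *voters* for stage $k$ are the indices $\min(k+i,K+1)$, $i=1,\dots,2L+1$, counted with multiplicity. Start with $\widehat{\mathcal G}_{K+1}=\{0\}$ and proceed backward from $k=K$.

*Step 1.* Voter $j$ approves a rule $D_k\in\mathcal D_k$ if $r^O_{kj}(D,g')\le2\sigma_m$ for some $g'\in\widehat{\mathcal G}_j$ and some $D\in\mathcal D$ with $k$th component $D_k$. Let $\widehat D_k$ be any rule with at least $L+1$ approvals. If there is none, choose arbitrarily.

*Step 2.* For $k\ge2$, voter $j$ approves $g\in\mathcal G_k$ if $r^Q_{kj}(g,g')\le2\sigma_m$ for some $g'\in\widehat{\mathcal G}_j$. Let $\widehat{\mathcal G}_k$ consist of all $g$ with at least $L+1$ approvals.

No weight spans more than $2L+1$ stages, and the procedure never has to identify the wrong models. If every class has at most $M$ members, enumeration takes $O\{K(L+1)^2n^2M^{2L+4}\}$ operations.

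### 2.4 General Hybrid Learning

A *target* is a function $\epsilon$ from profiles to $(0,\infty]$. It states the accuracy desired under each profile. Call it *compatible* if

$$\epsilon(\zeta)+\epsilon(\zeta')\ \ge\ \omega_n(\zeta+\zeta')\qquad\text{for all profiles }\zeta,\zeta'.\tag{4}$$

A triple $(D,g,\zeta)$, with $D\in\mathcal D$ and $g_k\in\mathcal G_k$ for $2\le k\le K+1$, is *feasible* if

$$r^Q_{kj}(g_k,g_j)\le\zeta_k+\zeta_j+2\sigma_{j-k},\qquad r^O_{kj}(D,g_j)\le2\zeta_j+2\sigma_{j-k}\tag{5}$$

for all $k<j\le K+1$. The first inequality is required only for $k\ge2$.

The *hybrid with target* $\epsilon$ selects a feasible triple $(\widehat D,\widehat g,\widehat\zeta)$ for which $\epsilon(\widehat\zeta)$ is at most twice its infimum over feasible triples, and returns $\widehat D$. If no triple is feasible, it returns any $\widehat D\in\mathcal D$ with $r^O_{1,K+1}(\widehat D,0)\le2\sigma_K$.

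The following target is a natural default. Let $M_m(\zeta)$ be the least $u\in[0,\infty]$ such that, in every interval of $\{2,\dots,K\}$ with at least $m$ stages, more than half of the stages have $\zeta_j\le u$. The *majority target* is

$$\epsilon^{\rm maj}(\zeta)=\min_{1\le m\le K}\{M_m(\zeta)+s_m\}.\tag{6}$$

The choice $m=1$ gives the regression bound $\max_j\zeta_j+s_1$, and $m=K$ gives the weighting bound $s_K$. In between, the largest model error is replaced by the largest local median of the errors.

This target is compatible. Let $m\ge m'$ attain the minima for $\zeta$ and $\zeta'$, and fix $k$. If $k+m>K$, take $j=K+1$ in (2). Otherwise the two majorities in $\{k+1,\dots,k+m\}$ share a stage $j$. In both cases $\zeta_j+\zeta'_j+s_{j-k}\le M_m(\zeta)+M_{m'}(\zeta')+s_m$.

## 3 Theoretical Results

We need a discrepancy that is small on average in the trial to stay small when earlier treatments are changed. Fix a nondecreasing function $\psi$ on $[0,\infty]$ with $\psi(u)\ge u$.

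**Definition 3.1.** The class $\mathcal P(\zeta)$ consists of the laws that have profile $\zeta$ and satisfy the following conditions.

(C.1) Some $D^*\in\mathcal D$ has $\Delta_k(D_k^*)=0$ almost surely for all $k$.

(C.2) For $k\ge2$, $g,g'\in\mathcal G_k$ and $t\in\mathbb R$, the function $f=(g-g'-t)^+$ satisfies
$$E[f(H_k)\mid H_{k-1},A_{k-1}]\le\psi\{Ef(H_k)\}\quad\text{almost surely}.$$

(C.3) For all $k$ and $D\in\mathcal D$, $\ E_D\Delta_k(D_k)\le\psi\{E\Delta_k(D_k)\}$.

Condition (C.1) is the usual requirement of O-learning. Conditions (C.2) and (C.3) hold in two familiar settings.

(a) The process is Markov in $X_k$, the models and rules depend on the history through $X_k$, and $P(X_k\in\cdot\mid X_{k-1},A_{k-1})\le C\,P(X_k\in\cdot)$. Then $\psi(u)=Cu$ works in any dimension. This is the coverage condition of Munos (2003) and Xie and Jiang (2021).

(b) The models, rules and contrasts $Q_k^*(h,1)-Q_k^*(h,-1)$ depend on a summary of the history in $[0,1]^p$, which may include baseline covariates. Its density is bounded below in the trial and bounded above under each $D\in\mathcal D$, and the models are uniformly Lipschitz. Then $\psi(u)=C\max\{u,u^{1/(p+1)}\}$ works, with no Markov assumption. Here (C.3) follows from the density ratio. For (C.2), a nonnegative Lipschitz function with maximum $x$ is at least $x/2$ on a set of probability at least a constant times $\min(x,1)^p$.

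Put $\Psi(u)=K\psi\{2K\psi(u)\}$, which equals $2C^2K^2u$ in setting (a). We begin with the simple procedure.

**Theorem 3.2.** *Suppose $|F\cap\{k+1,\dots,k+2L+1\}|\le L$ for every $k\ge1$, and let $P\in\mathcal P(\zeta^F)$. With probability at least $1-1/n$, the regimen of Section 2.3 satisfies*

$$\operatorname{Reg}(\widehat D)\le\Psi\big(4Bs_{\min(2L+1,K)}\big).$$

For example, every third model can be arbitrarily wrong, and the sample size remains polynomial in $K$ in settings (a) and (b). The next theorem shows that (4) is sufficient in general.

**Theorem 3.3.** *Let $\widehat D$ be the hybrid with a compatible target $\epsilon$.*

*(i) For every profile $\zeta$ and every $P\in\mathcal P(\zeta)$, with probability at least $1-1/n$,*
$$\operatorname{Reg}(\widehat D)\le\Psi\{15B\,\epsilon(\zeta)\}.$$

*(ii) For every $P$, whether or not (C.1)–(C.3) hold, with probability at least $1-1/n$,*
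$$\mathcal V(\widehat D)\ge\sup_{D\in\mathcal D}\mathcal V(D)-4Bs_K.$$

The selected profile $\widehat\zeta$ need not be close to the true one. The proof uses only stages that both profiles regard as accurate, and (4) ensures that there are enough of them.

For the converse, let

$$\mathcal R_n(\widetilde D,\zeta)=\sup_{P\in\mathcal P(\zeta)}E\operatorname{Reg}(\widetilde D).$$

The estimator $\widetilde D$ knows the design, may be randomized, and may return regimens outside $\mathcal D$. We use the following condition on the classes.

(C.4) The models and rules depend on the history through $X_k$, whose range is infinite. Each $\mathcal Q_k$ contains all functions of the treatment alone, each $\mathcal D_k$ contains the two constant rules, and $\psi(u)\ge4u$.

**Theorem 3.4.** *Assume (C.4) and let $K_n=\min\{K,\log_2(2n)\}$. For every estimator $\widetilde D$ and all profiles $\zeta,\zeta'$,*

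$$\mathcal R_n(\widetilde D,\zeta)+\mathcal R_n(\widetilde D,\zeta')\ \ge\ \frac1{32}\min\Big\{\omega_n(\zeta+\zeta'),\frac1{K_n}\Big\}.$$

The bound holds for every choice of models satisfying (C.4), including linear regression with an intercept and a treatment effect. The laws in the proof are Markov and belong to setting (a) with $C=4$. An estimator that must perform well under two profiles thus pays, under at least one of them, as if both sets of errors were present together.

Combining the two bounds gives the main result.

**Theorem 3.5.** *Assume (C.4) with $\psi(u)=Cu$. For every estimator $\widetilde D$ there is a compatible target whose hybrid $\widehat D$ satisfies*

$$\mathcal R_n(\widehat D,\zeta)\le c\,C^2K^{7/2}\{d\log(2Kn)\}^{1/2}\ \mathcal R_n(\widetilde D,\zeta)\qquad\text{for all profiles }\zeta,$$

*where $c$ is an absolute constant.*

Up to this factor, choosing a method amounts to choosing a solution of (4). No constraint involving three or more profiles arises.

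Neither (C.2) nor (C.3) can be dropped from the upper bounds. To see this, take no covariates, constant rules, $\pi_k(1,h)=c_0$ and an unknown sign $\vartheta$. Write $J_k=I(A_1=\dots=A_k=1)$.

- Let $R_k=(A_k-1)/2$ for $k<K$ and $R_K=-J_{K-1}I(A_K\ne\vartheta)$. With models that depend on the treatment alone, (C.1) and (C.2) hold and only the last model is wrong.
- Alternatively, let $R_1=0$ and $R_k=(A_k-1)/2$ for $k\ge2$, and add $\vartheta J_K/2$ to $R_K$. If the stage-$k$ model also includes the regressor $J_k$, every model is correct, and (C.1) and (C.3) hold with $\psi(u)=3u$.

In both examples every regimen has regret at least $1/2$ for one value of $\vartheta$. The data say nothing about $\vartheta$ unless some subject has $J_{K-1}=1$, so a sample of order $\kappa^{K-1}$ is needed.

## 4 Applications

In this section we assume (C.4) with $\psi(u)=C\max(u,u^\gamma)$, where $0<\gamma\le1$. The constants $C,\gamma,d,c_0$ are fixed.

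Let $\mathcal F$ be a nonempty family of possible sets of wrong stages. Define $N(\mathcal F)$ as the least $n$ for which some estimator has $\mathcal R_n(\widetilde D,\zeta^F)\le1/(100K)$ for every $F\in\mathcal F$. Let

$$\ell(\mathcal F)=1+\max_{F,F'\in\mathcal F}\{\text{length of the longest run of consecutive stages in }F\cup F'\}.$$

**Corollary 4.1.** *There is a constant $a$, depending only on $C,\gamma,d,c_0$, such that for every $K$ and $\mathcal F$,*

$$\kappa^{\ell(\mathcal F)}\le N(\mathcal F)\le K^a\kappa^{\ell(\mathcal F)}.$$

Suppose at most $L<K$ models are wrong. If their locations are known, the worst case has $\ell=L+1$. If they are unknown, $\ell=\min(2L+1,K)$. The majority target (6) attains the latter exponent without knowing $L$.

Even two possibilities can be costly. If the wrong models are known to be those at the odd stages, or known to be those at the even stages, then $\ell\le2$. If either may be the case, then $\ell=K$.

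Next let each stage in $\{2,\dots,K\}$ belong to $F$ independently with probability $\theta\in(0,1)$. Define

$$N_\theta=\min\{N(\mathcal F):\Pr(F\in\mathcal F)>1/2\}.$$

This is the least sample size at which some method is reliable for most draws of $F$. Put $I(\theta)=-\tfrac12\log\{4\theta(1-\theta)\}$.

**Theorem 4.2.** *If $\theta\ge1/2$, then $N_\theta\ge\kappa^K$. If $\theta<1/2$, then as $K\to\infty$,*

$$\frac{\log\kappa}{I(\theta)}-o(1)\ \le\ \frac{\log N_\theta}{\log K}\ \le\ \frac{\log\kappa}{I(\theta)}+a+o(1).$$

*The hybrid with the majority target attains the upper bound without knowing $\theta$, with probability tending to one over $F$.*

If $F$ were revealed, a polynomial sample would suffice for every $\theta<1$, because the longest run in $F$ is $O(\log K)$ with probability tending to one. The threshold at one half is therefore caused by not knowing which models to trust.

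## 5 Discussion

A hybrid can have a polynomial sample size when the models are right and retain the rate of weighting when they are wrong. Between these extremes, its possibilities are described by (4). The gain comes from stopping the weights at intermediate stages and checking the models against one another, which doubly robust augmentation does not do.

The results have limits. The upper and lower bounds differ by a polynomial factor in $K$, so the characterization is informative for long trials and does not rank methods for two or three stages. The lower bound concerns regret below a constant multiple of $1/K_n$, and coarser accuracy may be cheaper. The general hybrid is a nonconvex search, and the majority vote enumerates its classes. We do not provide a convex implementation or a numerical study. Finally, the randomization probabilities are known. Finding the frontier when propensity models may also fail at unknown stages remains open.

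## APPENDIX

Throughout, $c$ denotes an absolute constant that may change from line to line. We write $1_W$ for $I(H_k\in W)$, and $T_{kj}$ for (3) with $E$ in place of $\mathbb P_n$.

**Lemma A.1.** *For a sufficiently large absolute constant $c_1$, the following event $\mathcal E$ has probability at least $1-1/n$: for all $k<j$ and all arguments,*

$$|\widehat T_{kj}-T_{kj}|\le\sigma_{j-k},\qquad|(\mathbb P_n-E)[1_Wg(H_k)]|\le\sigma_1 .$$

*Proof.* We use a standard bound, which follows from Corollary 5.1 of Chernozhukov et al. (2014) and the inequality of Bousquet (2002). Suppose a class of functions satisfies $|f|\le b$ and $Ef^2\le v^2\le b^2$. Suppose also that its $L_2(Q)$ covering numbers at radius $xb$ are at most $(A/x)^V$ for all $Q$ and $0<x\le1$, where $A\ge e$ and $V\ge1$. Then with probability at least $1-\delta$,

$$\sup_f|(\mathbb P_n-E)f|\le c\{v(\iota/n)^{1/2}+b\iota/n\},\qquad\iota=V\log(Ab/v)+\log(1/\delta).$$

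Fix $k<j$ and put $m=j-k$. The product of weights in (3) is at most $\kappa^m$ and has mean one. We may therefore take $b=2K\kappa^m$ and $v=2K\kappa^{m/2}$. Also $|T_{kj}|\le2K$, so truncation cannot increase the error.

After division by $b$, the integrand is a product of one fixed function and $m+2$ functions from VC-type classes, all bounded by one. Each of these classes has covering numbers at most $(c/x)^{cd}$ (van der Vaart & Wellner, 1996, Theorem 2.6.7). Covering each at radius $x/(m+2)$ gives $A=cK$ and $V=cKd$.

Take $\delta=1/(2K^2n)$. If $Kd\log(2Kn)\kappa^m\le n$, then $b/v\le n^{1/2}$ and $\iota\le cKd\log(2Kn)$, so the bound is at most $\sigma_m$. Otherwise $\sigma_m\ge4K$, and the claim holds because of the truncation. The same argument applies to $1_Wg$ with $b=v=K$. A union bound over at most $2K^2$ classes finishes the proof. ∎

For $P\in\mathcal P(\zeta)$, positivity of the randomization gives $g_k^\circ\in\mathcal G_k$ with $\|g_k^\circ-V_k^*\|_\infty\le\zeta_k$. Set $g^\circ_{K+1}=0$, and for $k\ge2$ define

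$$e_k(g)=\big\|E[(g-g_k^\circ)(H_k)\mid H_{k-1},A_{k-1}]\big\|_\infty .$$

**Lemma A.2.** *Let $P\in\mathcal P(\zeta)$, $k<j$ and $\sigma=\sigma_{j-k}$. On $\mathcal E$, the following hold for all $g\in\mathcal G_k$, $g'\in\mathcal G_j$ and $D\in\mathcal D$. Statements involving $r^Q$ are for $k\ge2$.*

*(a) $r^Q_{kj}(g_k^\circ,g_j^\circ)\le\zeta_k+\zeta_j+2\sigma$ and $r^O_{kj}(D^*,g_j^\circ)\le2\zeta_j+2\sigma$.*

*(b) $e_k(g)\le e_j(g')+\psi\{r^Q_{kj}(g,g')+\zeta_k+\zeta_j+2\sigma\}$.*

*(c) $E\Delta_k(D_k)\le r^O_{kj}(D,g')+2\{e_j(g')+\zeta_j+\sigma\}$.*

The coefficient of $e_j(g')$ in (b) is exactly one. This is what prevents errors from growing geometrically over the stages.

*Proof.* Let $E_D[\,\cdot\mid H_k]$ denote expectation when $D$ is followed from stage $k$, and put

$$\Lambda(W,D)=E\Big[1_W\,E_D\Big\{\sum_{l=k}^{j-1}\Delta_l(D_l)\Bigm| H_k\Big\}\Big]\ge0 .$$

Weighting and telescoping give $T_{kj}(W,D,V_j^*)=E[1_WV_k^*]-\Lambda(W,D)$.

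The law of $H_j$ given $(H_{j-1},A_{j-1})$ is the same under $D$ as in the trial. The tower property therefore gives $|E_D[(g'-V_j^*)(H_j)\mid H_k]|\le e_j(g')+\zeta_j$. Hence

$$\big|\widehat T_{kj}(W,D,g')-E[1_WV_k^*]+\Lambda(W,D)\big|\le P(H_k\in W)\,e_j(g')+\zeta_j+\sigma.\tag{A.1}$$

Since $\Lambda\ge0$ and $\Lambda(W,D^*)=0$, it follows that

$$\Big|\sup_{D\in\mathcal D}\widehat T_{kj}(W,D,g')-E[1_WV_k^*]\Big|\le P(H_k\in W)\,e_j(g')+\zeta_j+\sigma.\tag{A.2}$$

Part (a) follows from (A.1) and (A.2), because $e_j(g_j^\circ)=0$ and $|\mathbb P_n[1_Wg_k^\circ]-E[1_WV_k^*]|\le\zeta_k+\sigma$. Part (c) follows from the same two inequalities with $W=\mathcal H_k$, because $\Lambda(\mathcal H_k,D)\ge E\Delta_k(D_k)$.

For (b), put $f=g-g_k^\circ$, $t=e_j(g')$ and $u=r^Q_{kj}(g,g')+\zeta_k+\zeta_j+2\sigma$. By (A.2) and the definitions of $r^Q_{kj}$ and $\mathcal E$,

$$|E[1_Wf]|\le t\,P(H_k\in W)+u\qquad\text{for all }W\in\mathcal W_k .$$

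Taking $W=\{f>t\}$ gives $E(f-t)^+\le u$. By (C.2),

$$E[f\mid H_{k-1},A_{k-1}]\le t+E[(f-t)^+\mid H_{k-1},A_{k-1}]\le t+\psi(u).$$

The same argument applies to $-f$. ∎

**Proof of Theorem 3.2.** Work on $\mathcal E$. Call $j\in\{2,\dots,K+1\}$ *correct* if $j\notin F$. Every stage has at least $L+1$ correct voters. Any $L+1$ of its voters therefore include a correct one.

We show by backward induction that, for correct $k$,

$$g_k^\circ\in\widehat{\mathcal G}_k\qquad\text{and}\qquad e_k(g)\le(K+1-k)\psi(4\sigma_m)\ \text{ for all }g\in\widehat{\mathcal G}_k.$$

This is clear for $k=K+1$. For a smaller correct $k$, every correct voter approves $g_k^\circ$, by Lemma A.2(a) and the induction hypothesis. Any $g\in\widehat{\mathcal G}_k$ is approved by some correct voter $j$, through some $g'\in\widehat{\mathcal G}_j$. Lemma A.2(b) then gives $e_k(g)\le e_j(g')+\psi(4\sigma_m)$, which completes the induction.

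Now let $k$ be any stage. Every correct voter approves $D_k^*$, so a rule with $L+1$ approvals exists. The selected rule is approved by some correct voter, and Lemma A.2(c) gives

$$E\Delta_k(\widehat D_k)\le4\sigma_m+2(K-1)\psi(4\sigma_m)\le2K\psi(4\sigma_m).$$

The expectation is over a new subject, with $\widehat D$ held fixed. Apply (C.3) and (1). ∎

**Proof of Theorem 3.3.** Work on $\mathcal E$. For (i), we may assume $\epsilon(\zeta)<\infty$. Lemma A.2(a) shows that $(D^*,g^\circ,\zeta)$ is feasible, so $\epsilon(\widehat\zeta)\le2\epsilon(\zeta)$.

Put $z=\zeta+\widehat\zeta$ and $b=3B\epsilon(\zeta)$. Compatibility gives $\omega_n(z)\le3\epsilon(\zeta)$. Since $B\ge1$, every $k\le K$ has an index $j(k)>k$ with

$$z_{j(k)}+\sigma_{j(k)-k}\le b .$$

Let $\mathcal J=\{j\in\{2,\dots,K+1\}:z_j\le b\}$. This set contains $K+1$ and every $j(k)$. For $k\in\mathcal J$ with $k\le K$, and $j=j(k)$, Lemma A.2(b) and (5) give

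$$e_k(\widehat g_k)\le e_j(\widehat g_j)+\psi(z_k+z_j+4\sigma_{j-k})\le e_j(\widehat g_j)+\psi(5b).$$

By backward induction, $e_j(\widehat g_j)\le(K-1)\psi(5b)$ for all $j\in\mathcal J$.

For an arbitrary stage $k$ and $j=j(k)$, Lemma A.2(c) and (5) now give

$$E\Delta_k(\widehat D_k)\le2z_j+4\sigma_{j-k}+2e_j(\widehat g_j)\le4b+2(K-1)\psi(5b)\le2K\psi(5b).$$

By (C.3) and (1), $\operatorname{Reg}(\widehat D)\le\Psi(5b)$, which is (i).

For (ii), the returned regimen always satisfies $r^O_{1,K+1}(\widehat D,0)\le2\sigma_K$, because $\widehat\zeta_{K+1}=0$. Moreover $T_{1,K+1}(\mathcal H_1,D,0)=\mathcal V(D)$. The claim follows from Lemma A.1, which does not use (C.1)–(C.3). ∎

**Proof of Theorem 3.4.** We construct two families of laws, one for each profile. They disagree about the best treatment at one stage, but are hard to tell apart.

*Step 1: the stages and coefficients.* Put $\omega=\omega_n(\zeta+\zeta')$ and let $k$ attain the maximum in (2). Set $\eta=\frac14\min(\omega,1/K_n)$. Let $j>k$ be the first index with $s_{j-k}\ge2\eta$. Since $s_{K+1-k}\ge\omega$, we have $j\le K+1$.

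Put $m=j-k$. Then $m\le K_n$, because either $m=1$ or $s_{m-1}<1$. For $k<l<j$,

$$\zeta_l+\zeta_l'\ge\omega-s_{l-k}\ge2\eta,\qquad\text{so}\qquad\max(\zeta_l,\zeta'_l)\ge\eta .$$

Let $\lambda=1-1/(2m)$ and $\delta_l=\eta\lambda^{j-1-l}$ for $k\le l<j$. Bernoulli's inequality gives $\eta/2\le\delta_l\le\eta$. Define

$$(\beta_l,\beta'_l)=\begin{cases}(\delta_k/2,\,-\delta_k/2),&l=k,\\ (\delta_l,\,0),&k<l<j,\ \zeta_l\ge\eta,\\ (0,\,-\delta_l),&k<l<j,\ \zeta_l<\eta,\\ (0,\,0),&l=j.\end{cases}$$

Then $|\beta_l|\le\zeta_l$ and $|\beta_l'|\le\zeta_l'$ for $k<l<j$.

For $k\le l<j$, put $\alpha_l=\beta_l-\lambda\beta_{l+1}$ and $\alpha'_l=\beta'_l-\lambda\beta'_{l+1}$. Since $\beta_l-\beta_l'=\delta_l$ in this range,

$$\alpha_l=\alpha_l'\ \ (l<j-1),\qquad\alpha_{j-1}-\alpha'_{j-1}=\eta,\qquad|\alpha_l|,|\alpha_l'|\le2\eta\le1-\lambda.\tag{A.3}$$

*Step 2: the laws.* Treatments are randomized with $\pi_l(1,h)=c_0$. Rewards outside stages $k,\dots,j-1$ are zero. Introduce signs $U_l$, starting from $U_k=1$.

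For $k\le l<j$, if $A_l=1$, draw $(R_l,U_{l+1})\in\{-1,1\}^2$ according to

$$\Pr(R_l=r,\,U_{l+1}=u\mid\text{past})=\tfrac14(1+\alpha_l\,r\,U_l+\lambda\,u\,U_l).\tag{A.4}$$

This is a probability distribution by (A.3). If $A_l=-1$, let $U_{l+1}$ be a fresh fair sign. In that case $R_l=-1$ if $l>k$, and $R_l=0$ if $l=k$.

Fix $2N$ points in the covariate space of each stage $k<l<j$, and split them into two halves labeled $+1$ and $-1$. Let $X_l$ be uniform on the half labeled $U_l$. All other covariates are constant. For a given collection $\tau$ of splits, $U_l$ is a function of $X_l$, so this defines a Markov law $P_\tau$. Define $P'_\tau$ in the same way with $\alpha'$.

*Step 3: membership.* Under (A.4), $R_l$ has conditional mean $\alpha_lU_l$ and $U_{l+1}$ has conditional mean $\lambda U_l$. Backward induction under $P_\tau$ gives

$$Q_l^*(H_l,1)=\beta_lU_l,\quad Q_l^*(H_l,-1)=-1\quad(k<l<j),$$

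$$Q_k^*(H_k,1)=\beta_k,\quad Q_k^*(H_k,-1)=0 .$$

At the remaining stages $Q_l^*$ is constant. The constant rules $D_k\equiv\operatorname{sign}\beta_k$ and $D_l\equiv1$ for $l\ne k$ are therefore optimal, so (C.1) holds. A function of the treatment alone approximates $Q_l^*$ within $|\beta_l|\le\zeta_l$ for $k<l<j$, and exactly at the other stages.

For $k<l<j$, each value of $X_l$ has conditional probability at most $1/N$ given the past. Its marginal probability is at least $(1-c_0)/(2N)\ge1/(4N)$, as one sees from the event $A_{l-1}=-1$. The functions in (C.2) and (C.3) are nonnegative functions of $X_l$, so both conditions hold with $\psi(u)=4u$. Thus $P_\tau\in\mathcal P(\zeta)$, and likewise $P'_\tau\in\mathcal P(\zeta')$.

*Step 4: treatments and rewards.* Let $\mu$ and $\mu'$ be the laws of one subject's treatments and rewards under $P_\tau$ and $P'_\tau$. They do not depend on $\tau$.

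By (A.3), all variables generated before $R_{j-1}$ have the same joint law in the two cases. The treatments and rewards after it have the same conditional law. So does $R_{j-1}$ itself when $A_{j-1}=-1$. When $A_{j-1}=1$, it is a sign with conditional mean $\alpha_{j-1}Z$ or $\alpha'_{j-1}Z$. Here $Z\in[-1,1]$ is the conditional mean of $U_{j-1}$ given the earlier treatments and rewards, and it is the same in both cases.

We claim that $Z=0$ unless $A_k=\dots=A_{j-2}=1$. Immediately after a treatment $-1$, the sign $U_l$ is fair and independent of all earlier treatments and rewards. This property persists under treatment $1$. Indeed, averaging (A.4) over a fair $U_l$ gives $1/4$, so $U_{l+1}$ is fair and independent of $R_l$ and the earlier treatments and rewards. This proves the claim.

The Kullback–Leibler divergence between signs with means $x$ and $y$ is at most $(x-y)^2/(1-y^2)$. Since $|\alpha'_{j-1}|\le1/2$, the chain rule gives

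$$n\operatorname{KL}(\mu,\mu')\le\tfrac43\,n\,c_0^m\eta^2=\tfrac43\,\eta^2/s_m^2\le\tfrac13 .$$

By Pinsker's inequality, $\mu^{\otimes n}$ and $\mu'^{\otimes n}$ are within $6^{-1/2}$ in total variation.

*Step 5: covariates.* Draw the splits uniformly and independently across stages. Condition on all treatments, rewards and signs of the $n$ subjects. The vectors $(X_{1l},\dots,X_{nl})$, $k<l<j$, are then independent, and each has a law invariant under permutations of the $2N$ points.

Each vector has a repeated entry with probability at most $n^2/N$. Given no repetition, it is uniform over the distinct $n$-tuples. The conditional law of all covariates is therefore within $Kn^2/N$, in total variation, of one fixed law. It follows that the two mixture laws of the full sample are within $6^{-1/2}+2Kn^2/N$ of each other. Choose $N$ so that this is at most $1/2$.

*Step 6: conclusion.* Nothing random occurs before stage $k$ under a regimen, so the estimated regimen determines a single treatment at stage $k$. By (1), treatment $-1$ causes regret at least $\delta_k/2\ge\eta/4$ under every $P_\tau$. Treatment $1$ does the same under every $P'_\tau$. By Step 5, the two error probabilities under the mixtures sum to at least $1/2$. The two maximal risks therefore sum to at least $\eta/8$, which is the stated bound. ∎

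**Proof of Theorem 3.5.** Set $\epsilon(\zeta)=32\,\mathcal R_n(\widetilde D,\zeta)$ if $\mathcal R_n(\widetilde D,\zeta)<1/(64K)$, and $\epsilon(\zeta)=\infty$ otherwise. If $\epsilon(\zeta)$ and $\epsilon(\zeta')$ are both finite, their sum is less than $1/K\le1/K_n$. Theorem 3.4 then forces (4), so $\epsilon$ is compatible. In particular, $\epsilon\ge s_1/2\ge1/(2n)$.

Where $\epsilon(\zeta)$ is finite, Theorem 3.3 and (1) give

$$\mathcal R_n(\widehat D,\zeta)\le30C^2K^2B\,\epsilon(\zeta)+2K/n\le c\,C^2K^2B\,\mathcal R_n(\widetilde D,\zeta).$$

Elsewhere, $\mathcal R_n(\widehat D,\zeta)\le2K\le128K^2\,\mathcal R_n(\widetilde D,\zeta)$. ∎

**Proof of Corollary 4.1.** Write $\ell=\ell(\mathcal F)$. By (2),

$$\max_{F,F'\in\mathcal F}\omega_n(\zeta^F+\zeta^{F'})=s_\ell .$$

Suppose all risks are at most $1/(100K)$. Theorem 3.4 gives $\min(s_\ell,1/K)\le0.64/K$. Hence $s_\ell<1$ and $n\ge\kappa^\ell$.

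For the upper bound, use any compatible target with $\epsilon(\zeta^F)\le s_\ell$ for $F\in\mathcal F$. One such target equals $s_\ell$ on these profiles and $\infty$ elsewhere. Take $n=\lfloor K^a\kappa^\ell\rfloor$. Since $\ell\le K$, we have $B=O(a^{1/2}K^2)$ and $s_\ell=O(K^{-a/2})$.

By Theorem 3.3, the risk is at most $\Psi(15Bs_\ell)+2K/n$. For $u\le1$, $\Psi(u)=O(K^2u^{\gamma^2})$. A sufficiently large constant $a$ therefore makes the risk at most $1/(100K)$ for all $K\ge2$. ∎

**Proof of Theorem 4.2.** The combinatorial steps are standard arguments for intersecting families.

Suppose $\theta\ge1/2$. Let $\xi_2,\dots,\xi_K$ be independent and uniform on $[0,1]$. The sets $F=\{l:\xi_l\le\theta\}$ and $F'=\{l:\xi_l\ge1-\theta\}$ both have the stated distribution, and their union is $\{2,\dots,K\}$. If $\Pr(F\in\mathcal F)>1/2$, both belong to $\mathcal F$ with positive probability. Hence $\ell(\mathcal F)=K$, and Corollary 4.1 applies.

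Now suppose $\theta<1/2$. Write $I=I(\theta)$ and fix $\delta\in(0,1)$.

For the upper bound, Chernoff's inequality shows that an interval of length $r$ has at least half its stages in $F$ with probability at most $e^{-rI}$. Take $m=\lceil(1+\delta)(\log K)/I\rceil$, which is at most $K$ for large $K$. Then

$$\Pr\{M_m(\zeta^F)>0\}\le\frac{Ke^{-mI}}{1-e^{-I}}\to0 .$$

Outside this event, $\epsilon^{\rm maj}(\zeta^F)\le s_m$. The calculation in Corollary 4.1 shows that $\lfloor K^a\kappa^m\rfloor$ subjects suffice for the majority target.

For the lower bound, let $m$ be the largest even integer not exceeding $(1-\delta)(\log K)/I$, and suppose $\ell(\mathcal F)\le m$. Then no two members of $\mathcal F$ together cover a block of $m$ consecutive stages. Of each complementary pair of half-size subsets of a block, at most one can therefore be the intersection of the block with a member of $\mathcal F$. So the intersection of the random set $F$ with the block rules out $F\in\mathcal F$ with probability at least

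$$\frac12\binom m{m/2}\{\theta(1-\theta)\}^{m/2}\ge\frac{e^{-mI}}{2(m+1)}\ge\frac{K^{-(1-\delta)}}{2(m+1)} .$$

There are $\lfloor(K-1)/m\rfloor$ disjoint blocks, and their intersections with $F$ are independent. Consequently $\Pr(F\in\mathcal F)\to0$, uniformly over such families.

For large $K$, every family of probability greater than $1/2$ thus has $\ell(\mathcal F)>m$, and Corollary 4.1 gives $N_\theta\ge\kappa^m$. Letting $\delta\downarrow0$ completes the proof. ∎
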